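\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\mnorm}[1]{|\!|\!|#1|\!|\!|}

\title{A Short Proof of Support Recovery for\\ Generalized Score Matching on the Simplex}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yu, Drton and Shojaie state a support recovery theorem for
$\ell_1$-regularized score matching in power interaction models on the
probability simplex. We give a short proof of this theorem in corrected
form. A correction is unavoidable: in a simple family of models the printed
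error bounds fail, and no estimator attains the printed sample size. The
proof uses a norm in which the sum-to-one constraint bounds the whole loss at
once. It then needs only two applications of a vector Hoeffding inequality
and a comparison with the noiseless estimator.
\end{abstract}

\section{Introduction}

A composition with $m\ge2$ parts is a point of the simplex
$\Delta=\{x\in[0,1]^m:\sum_jx_j=1\}$. To describe how the parts interact,
\citet{yds21} introduced the densities
\begin{equation}\label{eq:model}
p_{\eta,K}(x)\propto\exp\Big(-\frac1{2a}(x^a)^\top Kx^a+\frac1b\,\eta^\top x^b\Big),
\qquad x\in\Delta,
\end{equation}
and estimated $(K,\eta)$ by a regularized form of score matching
\citep{hyv05}. Their main result, Theorem~6, concerns $a>0$. It bounds the
estimation error and guarantees recovery of the support under an
irrepresentability condition. We call their arXiv version of September 2021
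\emph{the source}; all numbering and all corrections refer to that version.

The proof in the source has several layers. A boundary and integrability
analysis justifies the loss (Theorem~3 there), and a case analysis bounds its
coefficients. The argument then continues through Theorem~5.3 of
\citet{yds20} and Theorem~1 of \citet{lin16}, which supply entrywise
concentration and a primal--dual witness argument for the perturbed Hessian.
We replace this chain with one elementary lemma and a three-step argument.
There is no union bound over entries and no perturbation bound for an
inverse matrix. Beyond basic convexity, the only result we quote in the proof
is a Hoeffding inequality for vectors.

\emph{The theorem is false as printed}, so we cannot prove it verbatim. We
keep its range of models and weights, the form of its conditions on the
sample size and tuning parameters, and its probability $1-m^{-\tau}$. We make
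three changes.
\begin{enumerate}
\item The error bounds are doubled.
\item The spectral norm bound in terms of the column sparsity is asserted for
$K$, but not for $\eta$.
\item The constants $\varsigma_\Gamma$ and $\varsigma_g$ are redefined. For
large weight exponents the printed values remain valid. For small exponents
$\varsigma_g$, and sometimes $\varsigma_\Gamma$, contains a power of $m$.
\end{enumerate}
Proposition~\ref{prop:sharp} shows that the first two changes are forced, and
that the power of $m$ in $\varsigma_g$ is optimal when $0<b\le\min\{a,1\}$.

Several ideas below are borrowed. Minimizing over the true support and then
checking the remaining optimality conditions is the witness method of
\citet{wai09}, brought to score matching by \citet{lin16}. Uniqueness through
a diagonal multiplier is due to \citet{yds19}. The noiseless lasso serves as
a reference point in \citet{jm13} and \citet{vdg18}, and the vector
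inequality is that of \citet{pin94}. Our contribution is to combine these
with a norm suited to the simplex. The recent analysis of \citet{fan26}
concerns product domains and relies on entrywise concentration.

\paragraph{Outline of the Paper.}
Section~\ref{sec:est} recalls the estimator. Section~\ref{sec:theory} states
the theorem, the two lemmas behind it, and the counterexamples.
Section~\ref{sec:disc} says what remains open. All proofs are in
Appendix~\ref{sec:proofs}.

\paragraph{Notation.}
Powers and absolute values of arrays are entrywise, as are inequalities
between them. We write $\|\cdot\|_q$ for the entrywise $\ell_q$ norm,
$\mnorm{\cdot}_q$ for the $\ell_q$ operator norm, and $\mnorm{\cdot}_F$ for
the Frobenius norm. The matrix $\diag A$ is $A$ with its off-diagonal entries
set to zero, and $A_{\cdot S}$ consists of the columns indexed by $S$.

\section{Generalized Score Matching for Power Interaction Models}\label{sec:est}

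Throughout, $a>0$ and $b\ge0$, and $x^b/b$ means $\log x$ when $b=0$. The
observations $X^{(1)},\dots,X^{(n)}$ are i.i.d.\ with density
$p_0=p_{\eta_0,K_0}$, where $K_0$ is symmetric. If $b=0$ we assume
$\eta_{0j}>-1$ for all $j$, the source's condition for a proper density. Let
$\Psi\in\R^{(m+1)\times m}$ be $K$ with the row $\eta^\top$ appended, and let
$\theta=\operatorname{vec}(\Psi)$. Any $y\in\R^{m(m+1)}$ splits into $m$
\emph{blocks} $y_{[1]},\dots,y_{[m]}$, one for each column of $\Psi$.

The coordinate $x_m$ is eliminated, so for $j<m$ the symbol $\partial_j$
denotes differentiation in the direction $e_j-e_m$. Given fixed truncation
levels $C_j\in(0,\infty]$ and exponents $\alpha_j$, define on the interior of
$\Delta$
\[
\varphi_j=\min\{C_j,x_j,x_m\},\qquad w_j=\varphi_j^{\alpha_j},\qquad
u_i=\begin{pmatrix}x_i^{a-1}x^a\\-x_i^{b-1}\end{pmatrix},\qquad
v_j=e_j\otimes u_j-e_m\otimes u_m .
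\]
Thus $v_j$ has only two nonzero blocks, and
$\partial_j\log p_0=-v_j^\top\theta_0$. Put
\[
G(x)=\sum_{j<m}w_jv_jv_j^\top,\qquad f(x)=\sum_{j<m}\partial_j(w_jv_j),
\]
and let $\Gamma$ and $g$ be the sample averages of $G$ and $f$. Up to the
order of coordinates, these are the matrix and vector written out in
Section~4.1 of the source. For $\lambda>0$ and $\delta>1$, the estimator
$\hat\theta$, with parts $\hat K$ and $\hat\eta$, minimizes
\begin{equation}\label{eq:loss}
\tfrac12\theta^\top H\theta-g^\top\theta+\lambda\|\theta\|_1,
\qquad H=\Gamma+(\delta-1)\diag\Gamma .
\end{equation}
The matrix $\Gamma$ is positive semidefinite and almost surely has a positive
diagonal. Hence $H$ is positive definite and the minimizer is unique.

\section{Theoretical Properties}\label{sec:theory}

We use the same population quantities as the source.

\begin{definition}
Let $\Gamma_0=\E_0G(X)$ and $g_0=\E_0f(X)$. Let $S$ be the support of
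$\theta_0$, let $d$ be the largest number of nonzero entries in a column of
$\Psi_0$, and let $c_\Psi=\mnorm{\Psi_0}_\infty$. We say that
\emph{irrepresentability} holds with $\omega\in(0,1]$ if $\Gamma_{0,SS}$ is
invertible and
$\mnorm{\Gamma_{0,S^cS}\Gamma_{0,SS}^{-1}}_\infty\le1-\omega$. In that case
we put $c=\mnorm{\Gamma_{0,SS}^{-1}}_\infty$.
\end{definition}

\subsection{Support Recovery}

Set
\[
\gamma=\min\{a,b,1\},\qquad \alpha=\min_j\alpha_j,\qquad
\nu=\max\{2,1/a\},\qquad D=\sqrt{\nu-1}.
\]
The source's assumption $\alpha_j\ge\max\{1,2-a,2-b\}$ then reads
$\alpha\ge2-\gamma$. With $\rho(\beta)=\max\{m^{1-\beta},2^{1-\beta}\}$,
define
\[
\rho_\Gamma=\rho(\alpha+2\gamma-2),\qquad \rho_g=\rho(\alpha+\gamma-2),\qquad
\varsigma_0=\max_j\alpha_j+\max\{|a-1|+2a,\,|b-1|\}.
\]

\begin{theorem}\label{thm:main}
Assume $\alpha\ge2-\gamma$ and irrepresentability with $\omega\in(0,1]$. Take
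any
\begin{equation}\label{eq:sigma}
\varsigma_\Gamma\ge20D\rho_\Gamma,\qquad \varsigma_g\ge8D\rho_g\varsigma_0 .
\end{equation}
Let $\tau>0$ and $L=\tau\log m+\log4$, and suppose that
\begin{align}
n&>72\,c^2d^2\varsigma_\Gamma^2L/\omega^2,\label{eq:n}\\
\lambda&>\frac{3(2-\omega)}{\omega}
\max\Big\{c_\Psi\varsigma_\Gamma\sqrt{2L/n},\ \varsigma_g\sqrt{L/(2n)}\Big\},\label{eq:lambda}\\
1&<\delta<1+\sqrt{L/(2n)}.\label{eq:delta}
\end{align}
Write $B=2c\lambda/(2-\omega)$. With probability at least $1-m^{-\tau}$, both
of the following hold.
\begin{enumerate}
\item[(a)] The minimizer $\hat\theta$ is unique, its support lies in $S$, and
\begin{gather*}
\max\{\|\hat K-K_0\|_\infty,\|\hat\eta-\eta_0\|_\infty\}\le B,\qquad
\max\{\mnorm{\hat K-K_0}_F,\|\hat\eta-\eta_0\|_2\}\le B\sqrt{|S|},\\
\mnorm{\hat K-K_0}_2\le B\min\{\sqrt{|S|},d\}.
\end{gather*}
\item[(b)] If $\min_{s\in S}|\theta_{0s}|>B$, then $\hat\theta$ has support
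$S$ and the same signs as $\theta_0$.
\end{enumerate}
\end{theorem}

Conditions \eqref{eq:n}--\eqref{eq:delta} are those of the source, which
takes $\varsigma_\Gamma=1$ and $\varsigma_g=\varsigma_0$. These printed values
satisfy \eqref{eq:sigma} once $\alpha\ge2-\gamma+\log_2(40D)$; for $a\ge1/2$
it is enough that $\alpha\ge8-\gamma$. Both bounds in \eqref{eq:sigma} are
free of $m$ as soon as $\alpha\ge3-\gamma$. The first is free of $m$ already
for $\alpha\ge3-2\gamma$, which covers every admissible $\alpha$ when
$a,b\ge1$.

\begin{remark}
The proof also covers the following variants from the source. If $\eta=0$ is
known, delete the last row of $\Psi$. If the loss is averaged over several
choices of the eliminated coordinate, Lemma~\ref{lem:one} below passes to the
average. Entries in $S$ may be left unpenalized, which only sets the
corresponding entries of the subgradients to zero.
\end{remark}

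\subsection{A Norm for the Simplex}

For a vector $y\in\R^{m(m+1)}$, and a matrix $A$ whose columns are such
vectors, let
\[
N(y)^2=\sum_{j=1}^m\|y_{[j]}\|_\nu^2,\qquad
N(A)^2=\sum_sN(A_{\cdot s})^2,\qquad
M(y)=\max_j\|y_{[j]}\|_1 .
\]
The exponent $\nu$ is chosen so that $\|x^a\|_\nu\le1$ on $\Delta$. For
$a\ge1/2$, $N$ is simply the Euclidean or Frobenius norm. In general $N$ is
monotone in the absolute values of the entries, and
\begin{equation}\label{eq:N}
\|y\|_\infty\le N(y),\qquad \|y_S\|_2\le\sqrt d\,N(y),\qquad
N(Az)\le N(A)\|z\|_2,\qquad N(yz^\top)=N(y)\|z\|_2 .
\end{equation}
The second inequality holds because each block contains at most $d$ indices
of $S$, and the third is the Cauchy--Schwarz inequality. The next lemma
contains all that the concentration argument needs to know about the model.

\begin{lemma}\label{lem:one}
Assume $\alpha\ge2-\gamma$. For almost every $x$, for $A=G(x)$ or
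$A=\diag G(x)$, and for all $\theta$,
\[
N(A_{\cdot S})\le4\rho_\Gamma\sqrt d,\qquad
N(A\theta)\le4\rho_\Gamma M(\theta),\qquad
N(f(x))\le2\rho_g\varsigma_0 .
\]
Moreover, $g_0=\Gamma_0\theta_0$.
\end{lemma}

Averages concentrate in $N$ at a rate that does not involve the dimension.

\begin{lemma}[\citealp{pin94}]\label{lem:hoeff}
Let $Y_1,\dots,Y_n$ be i.i.d.\ vectors or matrices with $N(Y_i)\le U$ and
average $\bar Y$. For $\varepsilon>0$, we have
$N(\bar Y-\E Y_1)\le4DU\varepsilon$ with probability at least
$1-2e^{-2n\varepsilon^2}$.
\end{lemma}

\subsection{Why the Printed Statement Must Change}

In this subsection and its proof, the constants implied by $\asymp$,
$\gtrsim$ and $O$ depend only on $a,b,\alpha$ and $k$.

\begin{proposition}\label{prop:sharp}
Let $0<b\le\min\{a,1\}$, $\alpha_j=\alpha\ge2-b$ and $C_j=\infty$ for all
$j$. Fix an integer $k\ge0$. For $0<|\sigma|\le1$, let $P_\sigma$ be the
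model with $K_0=0$, with $\eta_{0j}=\sigma$ for $j\in\{1,\dots,k\}\cup\{m\}$,
and with $\eta_{0j}=0$ otherwise. Thus $d=1$ and $c_\Psi=(k+1)|\sigma|$. For
all $m\ge m_0(a,b,\alpha,k)$, irrepresentability holds with $\omega=1/2$, and
the following is true.
\begin{enumerate}
\item[(i)] Let $\sigma=1$, fix $0<\lambda<1/(2c)$, and let $n\to\infty$ with
$\delta=1+1/n$. In probability, $\|\hat\eta-\eta_0\|_\infty$ tends to
$c\lambda$, and $\|\hat\eta-\eta_0\|_2$ tends to a limit of at least
$\sqrt k\,c\lambda$.
\item[(ii)] Let $k=0$. Then $c\asymp m^{\alpha+2b-3}$. Any estimator that
finds the sign of $\eta_{0m}$ with probability at least $3/4$ under both
$P_\sigma$ and $P_{-\sigma}$ requires $n\gtrsim m^{2b}/\sigma^2$. If
Theorem~\ref{thm:main} holds with positive constants
$\varsigma_\Gamma,\varsigma_g$ that depend only on $a,b,\alpha,m$, in place of
\eqref{eq:sigma}, then $\varsigma_g\gtrsim m^{3-b-\alpha}$.
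\end{enumerate}
\end{proposition}

In (i), the printed hypotheses hold for large $n$, yet the error exceeds the
printed bound $c\lambda/(2-\omega)=2c\lambda/3$. The source inherits this
constant from Theorem~1 of \citet{lin16}. Irrepresentability persists when
$\omega$ is decreased, so the factor $2$ in $B$ cannot be replaced by a
smaller number. Taking $k$ large shows that $\|\hat\eta-\eta_0\|_2$ is not
bounded by any fixed multiple of $c\lambda d$.

In (ii), take $a=b=\alpha=\sigma=1$. Then $c$, $d$, $c_\Psi$, $1/\omega$ and
$\varsigma_0$ are all bounded, so the printed theorem promises sign recovery
from $O(\log m)$ observations. In fact every method needs $n\gtrsim m^2$. The
proof in the source bounds the individual terms of $G$ and $f$, but their
$m$th blocks are sums of $m-1$ such terms. The factors $\rho_\Gamma$ and
$\rho_g$ account for these sums. For $2-b\le\alpha\le3-b$, our
$\rho_g=m^{3-b-\alpha}$ matches the lower bound.

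\section{Discussion}\label{sec:disc}

Two choices keep the proof short. The norm $N$ lets the identity
$\sum_jx_j=1$ do the work of a union bound. Comparing with the noiseless
estimator removes the bias caused by the penalty, and what remains is small
in Euclidean norm. We therefore never have to bound row sums of
$H-\Gamma_0$, whose last block of rows involves all of $S$.

We have not optimized the factors $20D$ and $8D$. We also do not know whether
$\varsigma_\Gamma$ must grow with $m$ when $\alpha<3-2\gamma$, or whether
$\rho_g$ is optimal outside the range of Proposition~\ref{prop:sharp}. There
may thus be further cases in which the printed constants suffice for the
corrected conclusion. The case $a=0$, which the source treats in a separate
corollary, is not considered here.

\appendix
\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:one}]
For $i\in\{j,m\}$ we have $\varphi_j\le x_i\le1$, so $x_i^{a-1}$ and
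$x_i^{b-1}$ are at most $\varphi_j^{\gamma-1}$. Since $\|x^a\|_\nu\le1$, this
gives
\[
\|v_j\|_\infty\le\varphi_j^{\gamma-1},\qquad N(v_j)\le2\varphi_j^{\gamma-1}.
\]
Up to sign, each nonzero entry of $v_j$ is a product of powers of the
coordinates. The derivative $\partial_j$ moves only $x_j$ and $x_m$, which
are at least $\varphi_j$, and $|\partial_j\varphi_j|\le1$. Logarithmic
differentiation therefore gives
\[
|\partial_j(w_jv_j)|\le\varsigma_0\,w_j|v_j|/\varphi_j .
\]
Next, $\sum_{j<m}\varphi_j\le1$ and $\varphi_j\le1/2$. Hence
$\sum_{j<m}\varphi_j^\beta\le\rho(\beta)$, by concavity if $0\le\beta\le1$
and by $\varphi_j^\beta\le2^{1-\beta}\varphi_j$ if $\beta\ge1$. Both choices
of $A$ satisfy $|A|\le\sum_jw_j|v_j||v_j|^\top$, and
$w_j\le\varphi_j^\alpha$. Using \eqref{eq:N}, we obtain
\begin{align*}
N(A_{\cdot S})&\le\sum_jw_jN(v_j)\cdot\sqrt d\,N(v_j)\le4\rho_\Gamma\sqrt d,\\
N(A\theta)&\le\sum_jw_jN(v_j)\cdot2\|v_j\|_\infty M(\theta)\le4\rho_\Gamma M(\theta),\\
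N(f)&\le\varsigma_0\sum_jw_jN(v_j)/\varphi_j\le2\rho_g\varsigma_0 .
\end{align*}

For the last claim, consider
\[
\partial_j(p_0w_jv_j)=p_0\,\big[\partial_j(w_jv_j)-w_jv_jv_j^\top\theta_0\big]
\]
along an open chord of $\Delta$ in the direction $e_j-e_m$. The function
$p_0w_jv_j$ is locally Lipschitz there. It tends to zero at both ends,
because $\|w_jv_j\|_\infty\le\varphi_j$ and $p_0$ is either bounded ($b>0$)
or at most a constant times $\prod_lx_l^{\eta_{0l}}$ with $\eta_{0l}>-1$
($b=0$). The bracket is bounded by the estimates above, so it has expectation
zero by Fubini's theorem. Summing over $j$ gives $g_0=\Gamma_0\theta_0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hoeff}]
Theorem~3.5 of \citet{pin94} states the following. Suppose that a separable
Banach space satisfies
$\|y+z\|^2+\|y-z\|^2\le2\|y\|^2+2D^2\|z\|^2$ for all $y,z$. Then a martingale
started at zero, with increments of norm at most $b_1,\dots,b_n$, reaches
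norm $h$ with probability at most $2\exp\{-h^2/(2D^2\sum_ib_i^2)\}$. By
Proposition~2.1 of the same paper, $\ell_\nu$ satisfies the hypothesis with
$D=\sqrt{\nu-1}$. Summing over blocks shows that $N$ does too. Take the
increments $(Y_i-\E Y_i)/n$, with $b_i=2U/n$ and $h=4DU\varepsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $\varepsilon=\sqrt{L/(2n)}$ and $t=\omega\lambda/(2-\omega)$. Conditions
\eqref{eq:n}--\eqref{eq:delta} say that
\begin{equation}\label{eq:conds}
cd\varsigma_\Gamma\varepsilon<\omega/12,\qquad
2c_\Psi\varsigma_\Gamma\varepsilon<t/3,\qquad
\varsigma_g\varepsilon<t/3,\qquad 0<\delta-1<\varepsilon .
\end{equation}
Let $R(\theta)=H\theta-g-\Gamma_0(\theta-\theta_0)$ be the error in the
gradient of the loss. Among vectors supported in $S$, let $\tilde\theta$
minimize \eqref{eq:loss}, and let $\theta^*$ minimize the noiseless objective
$\frac12(\theta-\theta_0)^\top\Gamma_0(\theta-\theta_0)+\lambda\|\theta\|_1$.
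With $r=R(\tilde\theta)$, the optimality conditions are
\begin{equation}\label{eq:kkt}
\Gamma_{0,SS}(\theta^*-\theta_0)_S=-\lambda z^*,\qquad
\Gamma_{0,SS}(\tilde\theta-\theta_0)_S=-\lambda\tilde z-r_S,
\end{equation}
where $z^*$ and $\tilde z$ are subgradients of $\|\cdot\|_1$ at $\theta^*_S$
and $\tilde\theta_S$. The first equation gives
$\|\theta^*-\theta_0\|_\infty\le c\lambda$. Each block of $\theta_0$ consists
of a row of $K_0$ and one entry of $\eta_0$, so $M(\theta_0)\le2c_\Psi$ and
$M(\theta^*)\le2c_\Psi+cd\lambda$.

\emph{Step 1: concentration.}
The vector $\theta^*$ is not random. Apply Lemma~\ref{lem:hoeff} to
$G(X)_{\cdot S}$ and to $G(X)\theta^*-f(X)$, with the bounds from
Lemma~\ref{lem:one}. By that lemma, the second variable has mean
$\Gamma_0(\theta^*-\theta_0)$. The same bounds control the term
$(\delta-1)\diag\Gamma$ in $H$, and $\delta-1\le D\varepsilon$. Hence, with
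probability at least $1-4e^{-L}=1-m^{-\tau}$,
\begin{align*}
N\big((H-\Gamma_0)_{\cdot S}\big)
&\le5D\varepsilon\cdot4\rho_\Gamma\sqrt d
\ \le\ \varsigma_\Gamma\varepsilon\sqrt d,\\
N(R(\theta^*))
&\le5D\varepsilon\cdot4\rho_\Gamma M(\theta^*)+4D\varepsilon\cdot2\rho_g\varsigma_0
\ \le\ \varsigma_\Gamma\varepsilon(2c_\Psi+cd\lambda)+\varsigma_g\varepsilon
\ <\ 5t/6 .
\end{align*}
The last inequality uses \eqref{eq:conds} and $\omega\lambda\le2t$. From now
on we work on this event.

\emph{Step 2: the gradient error at $\tilde\theta$.}
Let $y=(\tilde\theta-\theta^*)_S$. The eigenvalues of the positive definite
matrix $\Gamma_{0,SS}^{-1}$ are at most $c$, and $y^\top(\tilde z-z^*)\ge0$
by monotonicity of subgradients. Subtracting the equations in \eqref{eq:kkt}
therefore gives
\[
\|y\|_2^2\le c\,y^\top\Gamma_{0,SS}\,y\le-c\,y^\top r_S\le c\sqrt d\,N(r)\|y\|_2 .
\]
So $\|y\|_2\le c\sqrt d\,N(r)$. Since
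$r=R(\theta^*)+(H-\Gamma_0)_{\cdot S}\,y$, Step~1 yields
\[
N(r)\le5t/6+cd\varsigma_\Gamma\varepsilon\,N(r)\le5t/6+N(r)/12 .
\]
Thus $\|r\|_\infty\le N(r)\le t$.

\emph{Step 3: conclusion.}
By \eqref{eq:kkt}, the vector $\Gamma_{0,SS}(\tilde\theta-\theta_0)_S$ has
$\ell_\infty$ norm at most $\lambda+t=2\lambda/(2-\omega)$. This gives
$\|\tilde\theta-\theta_0\|_\infty\le B$ and, by irrepresentability,
\[
\|(H\tilde\theta-g)_{S^c}\|_\infty
=\|\Gamma_{0,S^cS}(\tilde\theta-\theta_0)_S+r_{S^c}\|_\infty
\le(1-\omega)(\lambda+t)+t=\lambda .
\]
Hence $\tilde\theta$ satisfies the optimality conditions of the unrestricted
problem, and $\tilde\theta=\hat\theta$ by uniqueness. The error is supported
in $S$ with entries at most $B$ in absolute value, which gives the Euclidean
and Frobenius bounds and part (b). Finally, $K_0$ is symmetric, so each row
and each column of $\hat K-K_0$ has at most $d$ nonzero entries. Its spectral
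norm is therefore at most $Bd$, as well as at most its Frobenius norm.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The density of $P_\sigma$ is within a constant factor of the uniform density.
A uniform point of $\Delta$ has the form $Z/T$, where $Z_1,\dots,Z_m$ are
independent standard exponentials and $T=\sum_lZ_l$ is independent of $Z/T$.
Also $\E T^\beta\asymp m^\beta$ for each fixed $\beta\ge0$. Each nonzero
product $w_j|v_{js}v_{js'}|$ is a homogeneous function of at most four
coordinates, so its expectation has order $m^{-\text{degree}}$. Put
$\beta=\alpha+2b-2$. The columns of $\Gamma_0$ indexed by $S$ then have
entries of the following sizes.
\[
\begin{array}{l|ccc}
 &\text{row }\eta_i,\ i<m&\text{row }\eta_m&\text{rows of }K\\\hline
\text{column }\eta_j,\ j\le k&\asymp m^{-\beta}\text{ if }i=j,\text{ else }0
 &O(m^{-\beta})&O(m^{-\beta+b-2a})\\
\text{column }\eta_m&O(m^{-\beta})&\asymp m^{1-\beta}&O(m^{1-\beta+b-2a})
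\end{array}
\]
Divide each column by its diagonal entry, which leaves
$\Gamma_{0,S^cS}\Gamma_{0,SS}^{-1}$ unchanged. Since $b<2a$, the rows outside
$S$ now tend to zero uniformly as $m\to\infty$. The rows in $S$ form a
bounded unit triangular matrix plus $O(1/m)$, and this has a bounded inverse.
Irrepresentability with $\omega=1/2$ follows for large $m$.

(i) Theorem~\ref{thm:main} applies for any fixed $\tau$ once $n$ is large,
and $B<1$. So with probability tending to one, $\hat\theta$ has support $S$
and positive entries there. On this event
$\hat\theta_S=H_{SS}^{-1}(g_S-\lambda\mathbf1)$, where $\mathbf1$ is the
vector of ones. By the law of large numbers and $g_0=\Gamma_0\theta_0$,
\[
(\hat\theta-\theta_0)_S\to-\lambda y\quad\text{in probability},\qquad
y=\Gamma_{0,SS}^{-1}\mathbf1 .
\]
The matrix $\Gamma_{0,SS}$ is positive definite with nonpositive off-diagonal
entries, so its inverse is nonnegative. Hence $y\ge0$ and $\|y\|_\infty=c$.
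If $k\ge1$, then $y_1=\dots=y_k$ by symmetry. The first equation of
$\Gamma_{0,SS}\,y=\mathbf1$ gives $y_1\gtrsim m^\beta$, and the last then
gives $y_m=O(y_1/m)$. For large $m$ we conclude that $y_1=\dots=y_k=c$.

(ii) Here $S$ is a single index, so the table gives $c\asymp m^{\beta-1}$.
For the lower bound we use Le Cam's two-point method
\citep[Chapter~2]{tsy09}. The laws $P_\sigma$ form an exponential family with
sufficient statistic $x_m^b/b$, whose variance is $O(m^{-2b})$ for
$|\sigma|\le1$. The Kullback--Leibler divergence between $P_\sigma^n$ and
$P_{-\sigma}^n$ is therefore $O(n\sigma^2m^{-2b})$. Recovering the sign with
probability $3/4$ under both laws forces their total variation distance to be
at least $1/2$. Pinsker's inequality then gives $n\gtrsim m^{2b}/\sigma^2$.

Finally, suppose the theorem holds with constants
$\varsigma_\Gamma,\varsigma_g$ as described. Let $\bar c\asymp m^{\beta-1}$
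bound $c$ for all $\sigma$. For $\sigma>0$, choose $m^{-\tau}=1/4$ and
$\lambda=\sigma/(2\bar c)$, so that $L=\log16$ and $B<\sigma$. Let $n$ be the
least integer with $\lambda>9\varsigma_g\sqrt{L/(2n)}$, and let
$\delta=1+1/n$. As $\sigma\downarrow0$ with $m$ fixed, we have
$n\sigma^2\to162L\bar c^{\,2}\varsigma_g^2$. In particular $n\to\infty$, and
since $c_\Psi=\sigma$, all of \eqref{eq:n}--\eqref{eq:delta} eventually hold
under both $P_\sigma$ and $P_{-\sigma}$. The sign is then recovered with
probability at least $3/4$. Hence $\bar c\,\varsigma_g\gtrsim m^b$, that is,
$\varsigma_g\gtrsim m^{3-b-\alpha}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Fan et~al.(2026)]{fan26}
X.~Fan, R.~Feng, C.~Leng and W.~Wu.
Weighted score matching on bounded domains: Nonparametric density estimation
and interaction graph recovery. arXiv:2610.39335, 2026.

\bibitem[Hyv\"arinen(2005)]{hyv05}
A.~Hyv\"arinen.
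Estimation of non-normalized statistical models by score matching.
\emph{Journal of Machine Learning Research}, 6:695--709, 2005.

\bibitem[Javanmard and Montanari(2013)]{jm13}
A.~Javanmard and A.~Montanari.
Model selection for high-dimensional regression under the generalized
irrepresentability condition. arXiv:1305.0355, 2013.

\bibitem[Lin et~al.(2016)]{lin16}
L.~Lin, M.~Drton and A.~Shojaie.
Estimation of high-dimensional graphical models using regularized score
matching. \emph{Electronic Journal of Statistics}, 10:806--854, 2016.

\bibitem[Pinelis(1994)]{pin94}
I.~Pinelis.
Optimum bounds for the distributions of martingales in Banach spaces.
\emph{Annals of Probability}, 22:1679--1706, 1994.
Statements are quoted from arXiv:1208.2200.

\bibitem[Tsybakov(2009)]{tsy09}
A.~B. Tsybakov.
\emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[van de Geer(2018)]{vdg18}
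S.~van de Geer.
On tight bounds for the Lasso. arXiv:1804.00989, 2018.

\bibitem[Wainwright(2009)]{wai09}
M.~J. Wainwright.
Sharp thresholds for high-dimensional and noisy sparsity recovery using
$\ell_1$-constrained quadratic programming (Lasso).
\emph{IEEE Transactions on Information Theory}, 55:2183--2202, 2009.

\bibitem[Yu et~al.(2019)]{yds19}
S.~Yu, M.~Drton and A.~Shojaie.
Generalized score matching for non-negative data.
\emph{Journal of Machine Learning Research}, 20:1--70, 2019.

\bibitem[Yu et~al.(2020)]{yds20}
S.~Yu, M.~Drton and A.~Shojaie.
Generalized score matching for general domains. arXiv:2009.11428, 2020.
Theorem numbering as cited in the source.

\bibitem[Yu et~al.(2021)]{yds21}
S.~Yu, M.~Drton and A.~Shojaie.
Interaction models and generalized score matching for compositional data.
arXiv:2109.04671, 2021. A conference version appeared in
\emph{Proceedings of Machine Learning Research}, 231:20:1--20:25, 2024.

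\end{thebibliography}

\end{document}
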